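# How Smooth Is a Regression Function That Satisfies Györfi's Condition?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The regularity forced by the averaged smoothness condition of order $\alpha$ in $k_n$-NN regression is determined. For an arbitrary distribution of the observation, the regression function is Hölder continuous of order $\alpha/(1+\alpha)$ outside a set of arbitrarily small probability, and this modulus is exact in dimension $d\ge2$. If the observation has a density, however irregular, the order is $\alpha$. An inverse theorem for the $k_n$-NN estimate follows.**

## Introduction

Györfi [1] derived the rate $n^{-\alpha/(2\alpha+d)}$ for the $k_n$-nearest-neighbor estimate from a condition on averages: at almost every $z$, the mean of the regression function $m$ over the ball of radius $r$ is within $K(z)r^\alpha$ of $m(z)$. The distribution $\mu$ of the observation is arbitrary, $K$ need only be finite, and the values of $m$ may cancel in the mean. He observed that such an $m$ can be discontinuous. A related condition was used by Chaudhuri and Dasgupta [2]; see also [3]. We ask how much smoothness Györfi's condition does impose.

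The closest results assume a regular measure and an $L^p$ bound. For Lebesgue measure and $K\in L^p$, $p>1$, the condition characterizes a Sobolev space if $\alpha=2$ (Dai, Gogatishvili, Yang, and Yuan [4]) and a Triebel–Lizorkin space if $\alpha<2$ (Chang, Liu, Yang, and Yuan [5]). For doubling measures, Adamowicz, Kijowski, and Soultanis [6] showed that an $L^p$ form of the condition with $\alpha=2$ gives fractional smoothness of every order below one. For Lebesgue measure on the line, hypotheses with a merely finite $K$ belong to the classical theory of symmetric differences (Marcinkiewicz and Zygmund [7], Stein [8, ch. VIII]).

We assume nothing about $\mu$ or the size of $K$. The condition then controls no neighborhood of any point uniformly, and the answer turns out to depend on whether a density exists.

## Arbitrary Distributions

Let $(X,Y)$ take values in $R^d\times R$, with $\mathbf E|Y|<\infty$. Let $\mu$ be the distribution of $X$, let $m$ be a Borel version of $\mathbf E(Y\mid X=z)$, and let $S_{z,r}$ be the closed Euclidean ball. For $\alpha>0$, let $A_\alpha$ be the set of $z$ in the support of $\mu$ for which there is a finite $K(z)$ with

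$$\left|\frac1{\mu(S_{z,r})}\int_{S_{z,r}}m\,d\mu-m(z)\right|\le K(z)r^\alpha\qquad\text{for all }r>0.\tag{1}$$

Rational radii suffice, so $A_\alpha$ and the least such $K$ are Borel. The hypothesis of [1] is $\mu(A_\alpha)=1$. Put

$$\gamma=\frac{\alpha}{1+\alpha}.$$

*Theorem 1:* For every $\mu$ and every $\epsilon>0$ there are a compact $F\subset A_\alpha$ with $\mu(A_\alpha\setminus F)<\epsilon$ and a constant $L$ such that

$$|m(x)-m(y)|\le L\|x-y\|^{\gamma},\qquad x,y\in F.$$

No smaller modulus is possible.

*Theorem 2:* Let $d\ge2$ and $\alpha>0$, and let $\omega$ be a positive function with $\omega(h)=o(h^\gamma)$ as $h\to0$. There are a compactly supported $\mu$ and a continuous $m:R^d\to[0,1]$ such that $\mu(A_\alpha)=1$ and

$$\sup_{x,y\in F,\ x\ne y}\frac{|m(x)-m(y)|}{\omega(\|x-y\|)}=\infty\qquad\text{whenever }\mu(F)>0.$$

Thus, however large $\alpha$ is, $m$ need not be Lipschitz on any set of positive probability.

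## Densities and the Real Line

Let $\Lambda_\alpha$ consist of the bounded continuous functions on $R^d$ whose differences of order $\lfloor\alpha\rfloor+1$ and step $v$ are uniformly $O(\|v\|^\alpha)$. This is the Hölder class $C^\alpha$ for noninteger $\alpha$, and the Zygmund class for integer $\alpha$.

*Theorem 3:* Suppose that $\mu$ has a density. For all $\alpha,\epsilon>0$ there are a compact $F\subset A_\alpha$ with $\mu(A_\alpha\setminus F)<\epsilon$ and a function $g\in\Lambda_\alpha$ with $m=g$ on $F$. The class $\Lambda_\alpha$ cannot be replaced by $\Lambda_\beta$ for any $\beta>\alpha$.

The density need not be continuous, bounded, or bounded away from zero. For $\alpha<1$ every function in $\Lambda_\alpha$ satisfies (1). In that range, given a density, Györfi's condition and the Hölder condition therefore describe the same functions up to changes on sets of arbitrarily small probability.

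The restriction $d\ge2$ in Theorem 2 is necessary.

*Theorem 4:* If $d=1$, then for every $\mu$ Theorem 1 holds with $\gamma$ replaced by any $\beta<\min\{\alpha,1\}$.

For singular measures on the line and $\alpha<1$, we do not know whether $\beta=\alpha$ is allowed.

## The $k_n$-NN Estimate

Given $n$ independent copies of $(X,Y)$, let $m_n(z)$ be the mean of the responses at the $k_n$ nearest neighbors of $z$, with ties broken by index.

*Corollary:* Let $Y$ be bounded, $0<\sigma\le d$, and $k_n=\lceil n^{2\alpha/(2\alpha+\sigma)}\rceil$. Suppose that for $\mu$-almost every $z$ we have $\mu(S_{z,r})=O(r^\sigma)$ and

$$n^{\alpha/(2\alpha+\sigma)}\,(m_n(z)-m(z))\quad\text{is bounded in probability.}\tag{2}$$

Then $\mu(A_\alpha)=1$. In particular, if $X$ has a density and (2) holds almost everywhere with $\sigma=d$, then $m$ coincides with a function in $\Lambda_\alpha$ outside a set of arbitrarily small probability.

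Taking $Y$ to be the indicator of a class gives the same conclusions for the *a posteriori* probabilities estimated by the $k_n$-NN decision rule.

## Proofs

Constants $C$ may change from line to line. They do not depend on the points or scales being estimated. Put $\lambda=(1+|m|)\mu$. The first lemma is a standard covering bound; compare Devroye and Wagner [9].

*Lemma 1:* For every finite measure $\nu$ and every $r>0$,

$$\int\frac{\nu(S_{x,2r})}{\mu(S_{x,r})}\,\mu(dx)\le9^d\nu(R^d).$$

*Proof:* Cover $S_{u,2r}$ by at most $9^d$ balls of radius $r/2$. Each is contained in $S_{x,r}$ for each of its points $x$. Hence $\int_{S_{u,2r}}\mu(S_{x,r})^{-1}\mu(dx)\le9^d$. Integrate with respect to $\nu(du)$. ∎

By Lemma 1, $\sum_jj^{-2}\mu(S_{x,2^{1-j}})/\mu(S_{x,2^{-j}})$ is finite almost everywhere. So is $\sup_r\lambda(S_{x,r})/\mu(S_{x,r})$, by the density theorem [10, 2.9.8]. We can therefore choose a compact $E\subset A_\alpha$ with $\mu(A_\alpha\setminus E)<\epsilon/2$ such that, for $x\in E$, $r>0$, and $j\ge1$,

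$$K(x)+|m(x)|\le C,\qquad\lambda(S_{x,r})\le C\mu(S_{x,r}),\qquad\mu(S_{x,2^{1-j}})\le Cj^2\mu(S_{x,2^{-j}}).\tag{3}$$

Let $\phi\ge0$ be continuous, nonincreasing, and zero beyond $t$. Then $\phi(\|u-x\|)$ is a mixture of indicators of balls, so for $x\in E$

$$\left|\int\phi(\|u-x\|)(m(u)-m(x))\,\mu(du)\right|\le Ct^\alpha\int\phi(\|u-x\|)\,\mu(du).\tag{4}$$

Averaging over radii to obtain a Lipschitz kernel is also used in [6]. This device gives Theorem 1 up to a logarithm. To remove the logarithm we construct an approximate partition of unity from functions to which (4) applies.

*Lemma 2:* Let $\Delta(u)$ be the distance from $u$ to $E$, and let $\rho>0$. There are countably many functions $\tau_i(u)=a_i(1-\|u-z_i\|/t_i)_+$, with $a_i\ge0$, $z_i\in E$, and $t_i\le\rho$, such that

$$0\le1-\sum_i\tau_i\le(4\Delta/\rho)^\theta,$$

where $\theta\in(0,1)$ depends only on $d$.

*Proof:* Put $\rho_k=4^{-k}\rho$. Let $Z_k$ be a maximal subset of $E$ with mutual distances greater than $\rho_k/4$. Each point lies in at most $9^d$ of the balls $S_{z,\rho_k}$, $z\in Z_k$. Define Lipschitz functions by $R_0=1$ and

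$$R_{k+1}(u)=R_k(u)-\frac1{2\cdot9^d}\sum_{z\in Z_k}\Big(\min_{S_{z,\rho_k}}R_k\Big)\Big(1-\frac{\|u-z\|}{\rho_k}\Big)_+.$$

Then $R_k/2\le R_{k+1}\le R_k$. By induction, $\|\nabla R_k\|\le R_k/(2\rho_k)$ Lebesgue almost everywhere, because

$$\|\nabla R_{k+1}\|\le\|\nabla R_k\|+\frac{R_k}{2\rho_k}\le\frac{R_k}{\rho_k}\le\frac{R_{k+1}}{2\rho_{k+1}}.$$

Thus $\log R_k$ varies by at most one on a ball of radius $\rho_k$.

If $\Delta(u)\le\rho_k/4$, some $z\in Z_k$ is within $\rho_k/2$ of $u$. Hence $R_{k+1}(u)\le4^{-\theta}R_k(u)$, where $4^{-\theta}=1-(4e\,9^d)^{-1}$. This happens for at least $\log_4(\rho/\Delta(u))-1$ values of $k$. Take for the $\tau_i$ all the subtracted terms. ∎

*Proof of Theorem 1:* Let $x,y\in E$, with $h=\|x-y\|$ small. Choose $r=2^{-j}$ with $r\le h^{1/(1+\alpha)}<2r$. Then $r^\alpha\le h^\gamma$ and $h/r\le2h^\gamma$.

We first select a radius at which the mass does not grow too fast. Write $v(t)=\mu(S_{x,t})$ and $s_i=(2-2^{-i})r$. Since $v$ is bounded and $v(r)>0$, there is a first $i\ge0$ with $v(s_{i+1})\le8v(s_i)$. Put $s=s_i$, $N=2^i$, and $w=r/(8N)$. Then

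$$s+4w\le2r,\qquad v(s+4w)\le8v(s),\qquad N^3v(r)\le v(s).\tag{5}$$

By (3), $N\le Cj$. Hence $h\le w$ for small $h$, uniformly on $E$.

Take a smooth nonincreasing $\phi$ that equals one on $[0,s+w]$ and zero beyond $s+2w$, with $|\phi'|\le C/w$ and $|\phi''|\le C/w^2$. Put

$$\psi(u)=\phi(\|u-y\|)-\phi(\|u-x\|),\qquad J=\int\psi\,(m-m(x))\,d\mu.$$

The function $\psi$ is supported in $S_{x,s+3w}$, and $|\psi|\le Ch/w$, $\|\nabla\psi\|\le Ch/w^2$. Each of its two terms has $\mu$-integral between $v(s)$ and $8v(s)$. Applying (4) at $x$ and at $y$ gives

$$|m(y)-m(x)|\le Cr^\alpha+|J|/v(s).\tag{6}$$

By (3) and (5), $|J|\le CN(h/r)v(s)$, so the right side of (6) is at most $Cjh^\gamma$. Since $m$ is bounded on $E$, we obtain the preliminary estimate

$$|m(y)-m(x)|\le C\|y-x\|^{\gamma/2}\qquad\text{for all }x,y\in E.\tag{7}$$

Now apply Lemma 2 with $\rho=w/(2N)$. If the support of $\tau_i$ meets that of $\psi$, it lies in $S_{x,s+4w}$. For such $i$ write

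$$\psi\,(m-m(x))=\psi(z_i)(m-m(z_i))+\psi(z_i)(m(z_i)-m(x))+(\psi-\psi(z_i))(m-m(x)).$$

Use (4) for the first term, (7) for the second, and the gradient bound for the third. Since $N\le Cj$ and $N\rho/w=1/2$,

$$\left|\int\tau_i\psi\,(m-m(x))\,d\mu\right|\le\frac{Ch}{w}\Big(\rho^\alpha+r^{\gamma/2}+\frac\rho w\Big)\int\tau_i\,d\lambda\le\frac{Ch}{r}\int\tau_i\,d\lambda.$$

By (3) and (5), the sum over these $i$ is at most $C(h/r)v(s)$.

As $\rho=r/(16N^2)$, the remaining part of $J$ is at most

$$\frac{Ch}{r}N^{1+2\theta}\int_{S_{x,2r}}(\Delta/r)^\theta d\lambda\le\frac{Ch}{r}\,v(s)H_j(x),$$

where we used the last inequality of (5) and put

$$H_j(x)=\frac1{\mu(S_{x,2^{-j}})}\int_{S_{x,2^{1-j}}}(2^j\Delta)^\theta d\lambda.$$

Thus (6) gives $|m(y)-m(x)|\le C(1+H_j(x))h^\gamma$.

The sum of the $H_j$ is an analogue of the Marcinkiewicz integral [8, ch. I]. With $\chi$ denoting an indicator, Lemma 1 gives

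$$\int_E\sum_jH_j\,d\mu\le9^d\int\sum_j(2^j\Delta)^\theta\chi_{\{\Delta\le2^{1-j}\}}\,d\lambda\le C\lambda(R^d).$$

Hence $\sup_jH_j$ is bounded on a compact $F\subset E$ with $\mu(E\setminus F)<\epsilon/2$. This proves the assertion for small $h$, and boundedness of $m$ on $E$ covers the rest. ∎

*Proof of Theorem 2:* At each stage a hyperplane is split in two, and a little mass is placed farther out to balance the averages. For positive integers $N_l$, chosen below, put

$$h_l=N_l^{-1/\gamma},\qquad p_l=\frac{2^{-l-1}}{N_l},\qquad\delta_l=\frac{4^{-l}}{N_l}=4^{-l}h_l^\gamma=4^{-l}(N_lh_l)^\alpha.$$

Let $\xi_1,\xi_2,\dots$ be independent. The variable $\xi_l$ takes each of the values $\pm\frac12$ with probability $(1-2^{-l})/2$, and each of $\pm(i+\frac12)$, $1\le i\le N_l$, with probability $p_l$. Define an odd function on these values by

$$g_l(i+\tfrac12)=\delta_l\,\frac{\mathbf P(|\xi_l-\frac12|\le i)}{\mathbf P(\xi_l=i+\frac12)},\qquad0\le i\le N_l.$$

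Then $g_l(\frac12)=\delta_l$ and $|g_l|\le2^{1-l}$. The values within distance $i\le N_l$ of $\frac12$ consist of a symmetric set and the point $i+\frac12$. Hence, for $v=\pm\frac12$ and integers $i\ge0$,

$$\mathbf E\big[(g_l(\xi_l)-g_l(v))\chi_{\{|\xi_l-v|\le i\}}\big]=\begin{cases}0,&i\le N_l,\\-g_l(v),&i>N_l.\end{cases}\tag{8}$$

Put $b_l=(h_l/4)^{\alpha+d-1}p_1\cdots p_l$ and $t_l=\sum_{i>l}(2N_i+1)h_i$. Since $N_ih_i=N_i^{-1/\alpha}$, the $N_l$ can be chosen successively so large that

$$t_l\le b_l^2,\qquad1/N_{l+1}\le b_l,\qquad\omega(h_l)\le8^{-l}h_l^\gamma.\tag{9}$$

In particular $t_l\le h_l/4$.

Let $T=\sum_lh_l\xi_l$ and $X=(W,T)$, where $W$ is uniform on $[0,1]^{d-1}$ and independent of $T$. Two digit sequences that first differ at place $l$ give values of $T$ at least $3h_l/4$ apart. Therefore

$$m(X)=\sum_lg_l(\xi_l)$$

defines a continuous function on the support of $\mu$, with $|m|\le2$. Extend it continuously with the same bound. It suffices to treat this $m$ and then pass to $(m+2)/4$.

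*The condition holds.* For almost every $z=(w,t)$, the point $w$ is interior to the cube, and by the Borel–Cantelli lemma the digits $v_l$ of $t$ equal $\pm\frac12$ for all $l\ge l_0$. As $m$ is bounded, we need only consider $r$ smaller than $h_{l_0}/2$ and than the distance from $w$ to the boundary. Put $\kappa(u)=(r^2-u^2)_+^{(d-1)/2}$. Integrating out $W$, we see that (1) follows from

$$|I_l|\le C2^{-l}r^\alpha\,\mathbf E\kappa(T-t),\qquad\text{where }I_l=\mathbf E\big[(g_l(\xi_l)-g_l(v_l))\kappa(T-t)\big].\tag{10}$$

Because $d\ge2$, we have $|\kappa(u)-\kappa(u')|\le C|u-u'|^{1/2}$. The event that the first $l$ digits of $T$ and $t$ agree shows that

$$r^\alpha\,\mathbf E\kappa(T-t)\ge b_l\qquad\text{if }r\ge h_l/2.\tag{11}$$

If $r<h_l/2$, then $I_l=0$. Suppose that $r\ge h_l/2$, so that $l>l_0$, and let $B$ be the event that the first $l-1$ digits agree.

On $B$, replace $T-t$ by $h_l(\xi_l-v_l)$. By (9) the error is at most $C2^{-l}b_l$, which is admissible by (11). By (8) and summation by parts, the resulting expectation has modulus

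$$\delta_l\,\mathbf P(B)\,\kappa((N_l+1)h_l).$$

This vanishes unless $r>N_lh_l$, and in that case $\delta_l\le4^{-l}r^\alpha$. Moreover, the event $B\cap\{\xi_l=v_l\}$ shows that $\mathbf P(B)\kappa((N_l+1)h_l)\le4\mathbf E\kappa(T-t)$.

The complement of $B$ contributes only if $r\ge h_{l-1}/2$. There replace $T-t$ by $\sum_{i<l}h_i(\xi_i-v_i)$, with error at most $C2^{-l}b_{l-1}$. By independence and $\mathbf Eg_l(\xi_l)=0$, what remains has modulus at most $\delta_l\le4^{-l}b_{l-1}$. Applying (11) with $l-1$ completes the proof of (10).

*The modulus fails.* Changing the sign of the $l$th digit is a measure-preserving map $\pi_l$. Every Borel set $F$ can be approximated by sets depending on $W$ and finitely many digits, so $\mu(F\,\triangle\,\pi_lF)\to0$. Also $\mathbf P(|\xi_l|=\frac12)\to1$. If $\mu(F)>0$, then for all large $l$ there is an $x\in F$ with $l$th digit $\pm\frac12$ and $y=\pi_lx\in F$. For this pair,

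$$\|x-y\|=h_l,\qquad|m(x)-m(y)|=2\delta_l\ge2^{l+1}\omega(h_l).\qquad∎$$

For Theorem 3 we follow the scheme of Bernstein's inverse theorem of approximation theory, using radial polynomial kernels. We need to bound a polynomial near $E$ from its values on $E$ alone. In one dimension this concerns the smoothness of Green's function, for which see Totik [11]. We prove the form needed. Write $|\cdot|$ for Lebesgue measure.

*Lemma 3:* Let $E\subset R^d$ be compact and $\eta>0$. There are a compact $F\subset E$ with $|E\setminus F|<\eta$ and a constant $L$ such that, for all $N$, every complex polynomial $P$ of degree at most $N$ satisfies

$$|P(x+\zeta)|\le e^{LN(|\zeta_1|+\dots+|\zeta_d|)}\max_E|P|,\qquad x\in F,\ \zeta\in\mathbb C^d.$$

*Proof:* First let $d=1$. We may assume $|E|>0$. Let $\nu$ be the equilibrium probability measure of $E$, and put

$$G(\zeta)=\int\log|\zeta-t|\,\nu(dt)-\log\operatorname{cap}E.$$

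By Frostman's theorem, $G\ge0$ everywhere and $G=0$ on $E$ outside a polar set, which has length zero. By Bernstein's lemma, $|P|\le e^{NG}\max_E|P|$ [12, theorems 3.3.4 and 5.5.7].

By the weak maximal inequality, all $x$ outside a set of length $C/L$ satisfy $\nu([x-t,x+t])\le Lt/\pi$ for every $t>0$. Here $C$ is absolute. If also $G(x)=0$, then

$$\begin{aligned}G(x+\zeta)&\le G(x+\zeta)+G(x-\zeta)-2G(x)\le\int\log\Big(1+\frac{|\zeta|^2}{(x-t)^2}\Big)\nu(dt)\\&\le\frac L\pi\int_0^\infty\log\Big(1+\frac{|\zeta|^2}{t^2}\Big)dt=L|\zeta|.\end{aligned}$$

For general $d$, put $E_0=E$. Let $E_i$ be the compact set of $x\in E_{i-1}$ such that

$$|P(x+\zeta e_i)|\le e^{L|\zeta|\deg P}\max_{E_{i-1}}|P|\qquad\text{for all }P\text{ and all }\zeta\in\mathbb C.$$

The one-dimensional case on lines parallel to $e_i$, with Fubini's theorem, gives $|E_{i-1}\setminus E_i|\le C(\operatorname{diam}E)^{d-1}/L$. Take $L$ large and $F=E_d$. Apply the defining inequalities for $i=d,\dots,1$ to the translates $P(\,\cdot+\zeta_1e_1+\dots+\zeta_{i-1}e_{i-1})$. ∎

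*Proof of Theorem 3:* By Lebesgue's theorem we may add to (3) the requirement $C^{-1}t^d\le\mu(S_{x,t})\le Ct^d$ for $x\in E$ and $t\le1$. After a dilation, $E\subset S_{0,1/8}$. Let $\mu'$ be the restriction of $\mu$ to $S_{0,1/4}$.

Fix an integer $q$ with $2q>d+\alpha+2$. For $N=3^j$, $j\ge0$, consider the Jackson-type kernel

$$\phi_j(t)=N^dD_N(t)^{2q},\qquad D_N(t)=\frac{\sin(N\arcsin t)}{Nt}.$$

Here $D_N$ is an even polynomial of degree $N-1$. On $[0,1]$ we have $|D_N(t)|\le\min\{1,1/(Nt)\}$, and $D_N\ge2/\pi$ on $[0,1/N]$. Bernstein's inequality gives $|D_N'|\le CN$ on $[0,\frac12]$, so $|\phi_j'(t)|\le CN^{d+1}(1+Nt)^{1-2q}$ there. The functions

$$V_j(x)=\int\phi_j(\|x-u\|)\,\mu'(du),\qquad U_j(x)=\int\phi_j(\|x-u\|)m(u)\,\mu'(du)$$

are polynomials in $x$ of degree at most $2qN$.

For a signed measure $\nu$ on $S_{x,1/2}$,

$$\int\phi_j(\|x-u\|)\,\nu(du)=\phi_j(\tfrac12)\nu(S_{x,1/2})-\int_0^{1/2}\phi_j'(t)\nu(S_{x,t})\,dt.$$

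For $x\in E$, apply this to $\nu=\mu'$, where $\nu(S_{x,t})\le Ct^d$. Apply it also to $\nu=(m-m(x))\mu'$, where $|\nu(S_{x,t})|\le Ct^{d+\alpha}$. Together with the lower bound on $D_N$, this gives a $c>0$ such that

$$c\le V_j\le C,\qquad|U_j-mV_j|\le C3^{-j\alpha}\qquad\text{on }E.\tag{12}$$

We eliminate $m$ by forming the polynomial $W_j=U_{j+1}V_j-U_jV_{j+1}$. By (12), $|W_j|\le C3^{-j\alpha}$ on $E$.

Take $F$ from Lemma 3. By absolute continuity we can arrange that $\mu(E\setminus F)<\epsilon/2$. On complex polydiscs of radius $3^{-j}$ centered in $F$,

$$|V_j|+|V_{j+1}|\le C,\qquad|W_j|\le C3^{-j\alpha}.$$

Cauchy's estimate and (12) give $|V_j|,|V_{j+1}|\ge c/2$ on the concentric polydiscs of radius $2\eta3^{-j}$, for some $\eta>0$ independent of $j$. Therefore

$$G_j=\frac{U_{j+1}}{V_{j+1}}-\frac{U_j}{V_j}=\frac{W_j}{V_jV_{j+1}}$$

is holomorphic there. Its derivatives of order $k\ge0$ are at most $C_k3^{j(k-\alpha)}$ within distance $\eta3^{-j}$ of $F$.

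Let $\psi_j$ be a smooth function supported in this real neighborhood and equal to one on $F$, with derivatives of order $k$ at most $C_k3^{jk}$. The quotient $U_0/V_0$ is constant. Put

$$g=U_0/V_0+\sum_{j\ge0}\psi_jG_j.$$

The series converges uniformly, and on $F$ it telescopes to $m$ by (12). The differences of $g$ of order $k=\lfloor\alpha\rfloor+1$ and step $v$ are at most

$$C\sum_j3^{-j\alpha}\min\{1,(3^j\|v\|)^k\}\le C\|v\|^\alpha.$$

Thus $g\in\Lambda_\alpha$.

For sharpness, let $\mu$ be uniform on $[0,1]^d$, let $h_l=2^{-l^2}$, and put

$$m(u)=\sum_{l\ge1}(2^{-l}h_l)^\alpha(-1)^{\lfloor u_1/h_l\rfloor}.$$

For almost every $z$, the distance from $z_1$ to $h_l\mathbb Z$ is at least $c(z)2^{-l}h_l$ for all $l$, with $c(z)>0$. Hence $|m(u)-m(z)|\le K(z)\|u-z\|^\alpha$, and (1) holds.

Fix $k\ge1$. Outside a set whose measure tends to zero with $l$, the $k$th difference of $m$ with step $h_le_1$ has modulus $2^k(2^{-l}h_l)^\alpha=h_l^{\alpha+o(1)}$. For any $F$, the measure of $\{x:x+ih_le_1\in F,\ 0\le i\le k\}$ tends to $|F|$. So $m$ cannot agree with a function in $\Lambda_\beta$, $\beta>\alpha$, on a set of positive measure. ∎

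*Proof of Theorem 4:* Adding finitely many points to a compact set preserves the Hölder property. We may therefore set the atoms of $\mu$ aside and assume that $E$ contains none.

Put $M(p)=\mu((-\infty,p))+\frac12\mu(\{p\})$, and define $G$ in the same way from $m\,d\mu$. Condition (1) also holds for open balls. Hence, if $p,p'$ lie in a closed interval $I$ and have midpoint $w\in E$,

$$|G(p)-G(p')-m(w)(M(p)-M(p'))|\le C|I|^\alpha\mu(I).\tag{13}$$

For $x,y,z\in E$ put $a=y-x$, $b=z-y$, and

$$c_1=x-b,\qquad c_2=x+b=z-a,\qquad c_3=z+a.$$

The pairs $(c_1,c_2)$, $(c_2,c_3)$, $(c_1,c_3)$ have midpoints $x,z,y$. For real $t$ let

$$M_t(c)=M(c+t)+M(c-t),\qquad P(t)=M_t(c_2)-M_t(c_1),\qquad Q(t)=M_t(c_3)-M_t(c_2).$$

Apply (13) to the six pairs $(c_i\pm t,c_k\mp t)$, $i<k$, and eliminate $G$. If $I$ contains all the points $c_i\pm t$, this gives

$$|(m(y)-m(x))P(t)-(m(z)-m(y))Q(t)|\le C|I|^\alpha\mu(I).\tag{14}$$

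Fix a $\mu$-density point $x\in E$ of $E$, and let

$$\Omega(h)=\sup\{|m(y)-m(x)|:y\in E,\ |y-x|\le h\}.$$

We claim that for small $\ell$ and $h\le\ell/40$,

$$\Omega(h)\le C(\log(1/\ell))^C\big(\ell^\alpha+(h/\ell)\Omega(\ell)\big).\tag{15}$$

*Case 1: some $z\in E$ satisfies $\ell/20\le|z-x|\le\ell/2$.* Let $y\in E$ with $|y-x|\le h$, and take $I=S_{x,\ell}$. For $|t|\le\ell/200$ we have $|P(t)|\ge\mu(S_{x,\ell/100})$. The integral of $|Q|$ over these $t$ is at most $4h\mu(I)$, so one of them satisfies $|Q(t)|\le400(h/\ell)\mu(I)$. Now (14) and the last bound in (3) give (15).

*Case 2: there is no such point.* Take $I=S_{x,\ell/2}$. Then $E'=E\cap I$ lies in $S_{x,\ell/20}$, and $\kappa=\mu(I\setminus E)/\mu(E')$ tends to zero with $\ell$. Let $\Phi$ be the distribution function of $\mu$ conditioned on $E'$, which is continuous. Let $\Omega'$ be the oscillation of $m$ on $E'$.

Apply (14) to the triple $x_0=\min E'$, $y\in E'$, $z=\max E'$. Now $a=y-x_0$ and $b=z-y$. Take $t=a+b+s$ with $|s|\le\min\{a,b\}$. All six points lie in $I$, and up to errors $O(\kappa)$,

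$$P(t)/\mu(E')=1-\Phi(y+s),\qquad Q(t)/\mu(E')=\Phi(y-s).$$

With $\eta=C(\ell^\alpha+\kappa\Omega')$ we obtain

$$\big|(m(y)-m(x_0))(1-\Phi(y+s))-(m(z)-m(y))\Phi(y-s)\big|\le\eta.\tag{16}$$

Put $D=m(z)-m(x_0)$. For $s=0$, (16) reads $|m(y)-m(x_0)-D\Phi(y)|\le\eta$. Hence $\Omega'\le|D|+2\eta$. Choose $y\in E'$ with $\Phi(y)=1/3$. Then (16) gives

$$|D|\,|1-\Phi(y+s)-2\Phi(y-s)|\le9\eta.$$

Take $s=\pm\min\{a,b\}$. If $a\le b$, the expression inside the second modulus takes the values $1-p$ and $1-2p$, where $p=\Phi(y+a)$. One of these has modulus at least $1/3$. If $b<a$, it is at most $-1$ for $s=-b$. Thus $|D|\le27\eta$ and $\Omega'\le29\eta$. For small $\kappa$ this yields $\Omega(h)\le\Omega'\le C\ell^\alpha$, which proves (15).

Let $\beta_0=\liminf_{h\to0}\log\Omega(h)/\log h\in[0,\infty]$. Taking $\ell=h^{1-\vartheta}$ in (15), with $0<\vartheta<1$, gives

$$\beta_0\ge\min\{(1-\vartheta)\alpha,\ \vartheta+(1-\vartheta)\beta_0\}.$$

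If $\beta_0<1$, the second entry exceeds $\beta_0$. Letting $\vartheta\to0$, we conclude that $\beta_0\ge\min\{\alpha,1\}$. For $\beta<\min\{\alpha,1\}$, the sets

$$\{x\in E:|m(y)-m(x)|\le k|y-x|^\beta\text{ for all }y\in E\}$$

therefore increase with $k$ to almost all of $E$. They are compact by (7). ∎

*Proof of Corollary:* Fix a point $z$ of the support at which the hypotheses hold. Constants may now depend on $z$. Given $r>0$, put

$$p=\mu(S_{z,r}),\qquad k=p^{-2\alpha/\sigma}\ge1,\qquad n=\lceil k/p\rceil.$$

Both $np$ and $k_n$ lie in $[k,k+2]$. Let $N$ be the number of sample points in $S_{z,r}$, and let $\Sigma$ be the sum of $Y_i-m(z)$ over them. These points either contain the $k_n$ nearest neighbors or are contained among them. Hence

$$|k_n(m_n(z)-m(z))-\Sigma|\le C|N-k_n|.$$

The variances of $N$ and $\Sigma$ are at most $Ck$. By Chebyshev's inequality and (2), with positive probability the three quantities $|N-k_n|$, $|\Sigma-\mathbf E\Sigma|$, and $k_n|m_n(z)-m(z)|$ are all at most $C\sqrt k$, where $C$ does not depend on $r$. Therefore $|\mathbf E\Sigma|\le C\sqrt k$. The left side of (1) equals

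$$\frac{|\mathbf E\Sigma|}{np}\le Ck^{-1/2}=Cp^{\alpha/\sigma}\le Cr^\alpha,$$

so $z\in A_\alpha$. If $\mu$ has a density, then $\mu(S_{z,r})=O(r^d)$ almost everywhere, and Theorem 3 applies. ∎
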